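\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Id}{\mathbf{I}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Every Safe Penalty in Gaussian Variational Inference\\ Dominates a Bayesian Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Gaussian variational inference, the Kullback--Leibler divergence to a prior is often replaced by a hand-made penalty. Few penalties are exactly equal to such a divergence. We show that every penalty that prevents overfitting nevertheless dominates one. For any family of Gaussian distributions, three properties of a penalty are equivalent up to constants: it does not overfit pure noise in any regression model; it dominates the divergence to some prior; it dominates an $\cL^2$ penalty whose center and covariance are learned from a fixed list, at the price of a code length. The constants are universal, so they do not depend on the number of parameters. For mean-field families, we also find the exact penalty factor at which overfitting starts.
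\end{abstract}

\section{Introduction}

Variational Inference (VI) fits a distribution $\beta$, most often a Gaussian, over the parameters $\theta\in\R^N$ of a model. It minimizes
\begin{align*}
\cL(\beta)=\E_{\theta\sim\beta}\,\ell(\theta)+r(\beta),
\end{align*}
where $\ell$ is the negative log-likelihood. The Bayesian choice of penalty is $r(\beta)=\KL(\beta\|\alpha)$ for a prior $\alpha$, but practitioners often rescale this term or replace it.

\citet{wco} determined which penalties are equal to $\KL(\cdot\|\alpha)$ up to an additive constant. The answer is restrictive. An $\cL^2$ penalty qualifies only if it depends on the variance in one specific way, and the $\cL^1$ penalty never does. One motivation for their work is that the statistical guarantees of VI are proved for Bayesian penalties. This leaves open whether such guarantees \emph{require} a Bayesian penalty.

\paragraph{Does a penalty that works have to come from a prior?}
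We make a weak demand on $r$: when the data are pure noise, the trained model should not be arbitrarily wrong, whatever the architecture. We denote the worst error by $\Omega(r)$, and we call $r$ \emph{safe} if $\Omega(r)$ is finite. We prove that, for every safe penalty on a Gaussian family, there is a prior $\alpha$ such that
\begin{align*}
\KL(\beta\|\alpha)\le C\big(r(\beta)+\Omega(r)+1\big)\qquad\text{for all }\beta .
\end{align*}
Here and throughout, $C$ and $c$ denote positive universal constants, which may change from line to line. Their independence of $N$ matters: for a large neural network, an error term of order $N$ would exceed the sample size.

\paragraph{Which shapes of penalty are needed?}
A prior can be very complicated: heavy-tailed, concentrated near a curved manifold, or given by a generative model. We prove that Gaussian VI can gain at most a constant factor from this freedom. For every prior $\alpha$, there are Gaussians $\gamma_j$ and code lengths $\ell_j$ such that
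\begin{align*}
\inf_j\big\{\ell_j+\KL(\beta\|\gamma_j)\big\}\le C\big(\KL(\beta\|\alpha)+1\big)\qquad\text{for all Gaussian }\beta .
\end{align*}
The left-hand side is weight decay with learned hyperparameters.

\medskip
Our contributions are the following:
\begin{enumerate}
\item every safe penalty dominates a Bayesian penalty (Theorem~\ref{thm:prior});
\item every Bayesian penalty dominates a learned weight decay (Theorem~\ref{thm:decay});
\item as a result, learned weight decays form a complete class of penalties up to constants, and safety can be read from covering numbers (Corollaries~\ref{cor:main} and~\ref{cor:cover});
\item we find the exact critical penalty factor for sums of identical per-weight penalties (Proposition~\ref{prop:sum}), and for any penalty on a mean-field family (Theorem~\ref{thm:factor}).
\end{enumerate}

\paragraph{Outline.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:vi} fixes the setting. The main results are proved in Section~\ref{sec:main} and illustrated in Section~\ref{sec:examples}. Section~\ref{sec:factor} deals with the penalty factor, and Section~\ref{sec:discussion} with the limits of the results.

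\section{Related Work}\label{sec:related}

It is well known that Bayesian penalties are \emph{sufficient} for risk bounds. This was shown for code lengths by \citet{barroncover}, for the $\KL$ penalty by \citet{zhang} and \citet{catoni}, and for VI by \citet{alquier}. \citet{chatterjee} extend the argument to penalties that dominate a code length, such as $\cL^1$. Other divergences have been proposed as penalties \citep{knoblauch}, and some of them improve on the $\KL$-divergence to the same prior \citep{kuzborskij}. Theorem~\ref{thm:prior} is compatible with such improvements, since it allows the prior to change.

The necessary conditions known to us concern penalties of a prescribed form. \citet{birge} find minimal penalties for Gaussian model selection. \citet{zhusrebro} and \citet{zhu26} start from a prior and describe the worst-case classification error as a function of the penalty factor. Here the penalty is an arbitrary function, and the prior has to be constructed.

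Learning the hyperparameters of weight decay goes back to \citet{mackay} and \citet{hinton}. \citet{palmer} write the negative log-density of certain coordinatewise priors as a minimum of quadratics. Theorem~\ref{thm:decay} applies to all priors.

In the language of universal coding, Theorem~\ref{thm:decay} implies that the covering bound of \citet{yangbarron} on the minimax redundancy, with Gaussian centers, is tight for every Gaussian family. For the identity covariance, this was proved by \citet[Section~4.3]{mourtada}; see also \citet{haussler}. These works use pairwise distances, which are not sufficient when the covariance varies (Section~\ref{sec:discussion}).

Our proofs borrow several ideas. Lemma~\ref{lem:greedy} is a form of the greedy construction of codes by \citet{feinstein}. Semigroup smoothing is used for coding converses by \citet{liu}; the point of Lemma~\ref{lem:improve} is to smooth for all covariances at once. Lemma~\ref{lem:transport} is an entropic version of a transport argument of \citet{serre}. The proof of Proposition~\ref{prop:core} tests the minimizer of an entropy functional against sums and conditionings, in the spirit of \citet{ggmt}.

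\section{Variational Inference with a Custom Penalty}\label{sec:vi}

Let $\cG$ be the set of nondegenerate Gaussians on $\R^N$. Let $\cK$ be a nonempty, convex and relatively closed set of positive definite matrices, and let $\cG(\cK)$ be the set of Gaussians with covariance in $\cK$. The main examples are all matrices, the diagonal ones (\emph{mean-field}), and a single matrix. We use the same symbol for a distribution and its density. The letters $Z,Z'$ denote standard Gaussian vectors, independent of everything else.

A \emph{variational family} is any subset $\cB\subset\cG(\cK)$, with a fixed reference element $\beta_0$. A \emph{penalty} is any function $r:\cB\to[0,\infty)$. A \emph{prior} is any probability measure on $\R^N$.

A \emph{model} is a bounded measurable map $f:\R^N\to\R^n$, for some $n$. For instance, $f(\theta)$ may list the outputs of a network on $n$ inputs. We observe $\mathbf y=f^*+Z$ with $f^*\in\R^n$ unknown. The loss and the error of $\beta$ are
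\begin{align*}
\cL(\beta)=\tfrac12\E_{\theta\sim\beta}|\mathbf y-f(\theta)|^2+r(\beta),
\qquad R(\beta)=\E_{\theta\sim\beta}|f(\theta)-f^*|^2 .
\end{align*}
An \emph{estimator} is a measurable map $\mathbf y\mapsto\hat\beta\in\cB$ with $\cL(\hat\beta)\le\inf_\cB\cL+1$. Piecewise constant estimators exist, because $\cL(\beta)-\frac12|\mathbf y|^2$ is Lipschitz in $\mathbf y$, uniformly in $\beta$.

\begin{definition}
The \emph{overfitting} $\Omega(r)$ is the supremum of $\E R(\hat\beta)$ when $f^*=0$, over all models such that $R(\beta_0)\le1$ and all estimators. The penalty is \emph{safe} if $\Omega(r)<\infty$.
\end{definition}

Safety follows from any oracle inequality that holds in all models. Indeed, if $\E R(\hat\beta)\le\psi(\inf_\beta\{R(\beta)+r(\beta)\})$ for a finite nondecreasing function $\psi$, then $\Omega(r)\le\psi(1+r(\beta_0))$.

\begin{definition}
A \emph{learned weight decay} is a penalty of the form
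\begin{align*}
w(\beta)=\inf_j\big\{\ell_j+\KL(\beta\|\gamma_j)\big\},
\end{align*}
where $(\gamma_j)$ is a countable list in $\cG(\cK)$ and $\sum_je^{-\ell_j}\le1$.
\end{definition}

For $\beta=\cN(\mu,\Sigma)$ and $\gamma=\cN(m,\Gamma)$, we have
\begin{align}
\KL(\beta\|\gamma)=\tfrac12(\mu-m)^T\Gamma^{-1}(\mu-m)+\tfrac12\big[\tr(\Gamma^{-1}\Sigma)-\ln\det(\Gamma^{-1}\Sigma)-N\big].\label{eq:kl}
\end{align}
This is the $\cL^2$ penalty of \citet{wco}, centered at $m$. Training with $w$ amounts to optimizing the index $j$ together with $\beta$. Every learned weight decay dominates a Bayesian penalty:
\begin{align}
w(\beta)\ge\KL(\beta\|\alpha_w),\qquad\text{where }\alpha_w\propto\textstyle\sum_je^{-\ell_j}\gamma_j .\label{eq:mix}
\end{align}

We recall the classical sufficient condition for safety.

\begin{proposition}\label{prop:oracle}
Assume that $r+K\ge\tau\,\KL(\cdot\|\alpha)$ on $\cB$, with $\tau>1$. Then, for every model, every $f^*$ and every estimator,
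\begin{align*}
\E R(\hat\beta)\le\frac{\tau}{\tau-1}\inf_{\beta\in\cB}\big\{R(\beta)+2r(\beta)+2K+2\big\}.
\end{align*}
\end{proposition}

\begin{proof}
Let $g=f-f^*$ and $\Xi=\ln\int\exp(\langle Z,g\rangle/\tau-|g|^2/(2\tau^2))\,\mathrm d\alpha$. By Jensen's inequality, $\E\,\Xi\le0$. Inequality~\eqref{eq:dv} below gives
\begin{align*}
\langle Z,\E_{\hat\beta}g\rangle\le R(\hat\beta)/(2\tau)+r(\hat\beta)+K+\tau\,\Xi .
\end{align*}
We insert this bound into $\cL(\hat\beta)\le\cL(\beta)+1$ and take expectations.
\end{proof}

\section{Bayesian Interpretation of Safe Penalties}\label{sec:main}

We now prove the converse of Proposition~\ref{prop:oracle}, and then the converse of~\eqref{eq:mix}. We start with the tools that are common to the proofs.

\subsection{Reminder on Information Theory}

We write $H$ for the Shannon entropy, $h$ for the differential entropy and $I$ for the mutual information. We use the chain rule and the data processing inequality freely. The Donsker--Varadhan inequality states that
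\begin{align}
\E_PF\le\KL(P\|Q)+\ln\E_Qe^F .\label{eq:dv}
\end{align}
If $X$ has law $\beta_U$ given $U$, then $I(U;X)=\min_\alpha\E\,\KL(\beta_U\|\alpha)$, which is concave in the law of $U$. If $X_1,\dots,X_m$ are independent given $U$, then $I(U;X_1,\dots,X_m)\le\sum_jI(U;X_j)$. Finally,
\begin{align}
h(X)\le h(Z)+\tfrac12\ln\det\Cov(X).\label{eq:maxent}
\end{align}

\paragraph{Relaxation of a function.}
Let $U$ take values in a finite set, with law $\rho$, and let $\rho_Y$ be its conditional law given a random variable $Y$. For a continuous function $F$ of $\rho$, we set
\begin{align*}
\widetilde F(\rho)=\inf_W\big\{I(U;W)+\E F(\rho_W)\big\},
\end{align*}
where $W$ ranges over finitely valued variables jointly distributed with $U$.

Since $I(U;W)=H(\rho)-\E H(\rho_W)$, the function $\widetilde F-H$ is the convex envelope of $F-H$ on the simplex. By Carath\'eodory's theorem and compactness, the infimum is attained and $\widetilde F$ is lower semicontinuous. It is continuous, because a convex function on a simplex is upper semicontinuous \citep[Theorem~10.2]{rockafellar}. By Jensen's inequality, every random variable $Y$ satisfies
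\begin{align}
\widetilde F(\rho)\le I(U;Y)+\E\widetilde F(\rho_Y)\le I(U;Y)+\E F(\rho_Y).\label{eq:relax}
\end{align}

\subsection{From a Safe Penalty to a Prior}

\begin{theorem}\label{thm:prior}
Let $r$ be a safe penalty on $\cB\subset\cG$. There exists a prior $\alpha$ such that
\begin{align*}
\KL(\beta\|\alpha)\le C\big(r(\beta)+\Omega(r)+1\big)\qquad\text{for all }\beta\in\cB .
\end{align*}
\end{theorem}

The proof uses three lemmas. The first one shows that a penalty overfits when it is small on many distinguishable distributions. For $Z\in\R^n$, let $z_n=\E\max_iZ_i$. We recall that $z_n^2\le2\ln n$, that $z_n^2\sim2\ln n$, and that $\mathrm{Var}(\max_iZ_i)\le1$.

\begin{lemma}\label{lem:overfit}
Let $n\ge2$ and $p\in(0,1]$. Let $\beta_1,\dots,\beta_n\in\cB$, and let $D_1,\dots,D_n$ be disjoint Borel sets such that
\begin{align*}
r(\beta_i)\le k,\qquad\beta_i(D_i)>p+\frac1{n-1},\qquad\beta_0\Big(\bigcup_iD_i\Big)<\frac1{2\ln n}.
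\end{align*}
Then $\frac12p^2z_n^2\le k+1+\sqrt{(z_n^2+1)\,\Omega(r)}$.
\end{lemma}

\begin{proof}
By regularity of the measures, there are smooth functions $\psi_i:\R^N\to[0,1]$ with disjoint compact supports such that $\E_{\beta_i}\psi_i>p+\frac1{n-1}$ and $\sum_i\E_{\beta_0}\psi_i<\frac1{2\ln n}$. Let $a=pz_n$, $f=a(\psi_1,\dots,\psi_n)$ and $f^*=0$. Then $R(\beta_0)\le1$. Up to a term that does not depend on $\beta$,
\begin{align*}
\cL(\beta)=\tfrac12R(\beta)-\langle Z,\E_\beta f\rangle+r(\beta).
\end{align*}

Let $\iota$ be the index of the largest coordinate of $Z$. By symmetry, $\E[Z_j\mid\iota=i]$ equals $z_n$ if $j=i$, and $-z_n/(n-1)$ otherwise. Hence
\begin{align*}
\E\cL(\beta_\iota)\le\tfrac12a^2-apz_n+k=k-\tfrac12p^2z_n^2 .
\end{align*}
At each $\theta$, at most one coordinate of $f$ is nonzero, and it is positive. So any estimator satisfies $\cL(\hat\beta)\ge-|\max_iZ_i|\,R(\hat\beta)^{1/2}$. We conclude with $\cL(\hat\beta)\le\cL(\beta_\iota)+1$ and the Cauchy--Schwarz inequality.
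\end{proof}

\begin{lemma}\label{lem:greedy}
Let $\cF\subset\cG$, $\delta\in(0,1)$, and let $M\ge1$ be an integer. One of the following holds:
\begin{enumerate}[label=(\alph*)]
\item there are $\beta_1,\dots,\beta_M\in\cF$ and disjoint Borel sets $D_i$ with $\sum_i\beta_i(D_i)>\delta M$;
\item there is a density $\alpha$ with $\int(\beta-M\alpha)_+\le\delta$ for all $\beta\in\cF$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\cF$ is nonempty. We choose any $\beta_1\in\cF$, and then choose $\beta_j\in\cF$ with $\int(\beta_j-\max_{i<j}\beta_i)_+>\delta$ as long as possible. If we reach $\beta_M$, then $\int\max_i\beta_i>\delta M$. This gives (a), where $D_i$ is the set on which $\beta_i$ is the largest density, with ties broken by index. Otherwise, the average $\alpha$ of the chosen densities satisfies $M\alpha\ge\max_i\beta_i$, which gives (b).
\end{proof}

In case (b), the prior covers most of each $\beta$. It may be extremely small on the rest, so $\KL(\beta\|\alpha)$ is not controlled. The next lemma repairs the prior for all Gaussians simultaneously. We say that $\alpha$ \emph{covers $\beta$ at $(k,\delta)$} if $\alpha\ge e^{-k}\beta$ on a set of $\beta$-measure at least $1-\delta$.

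\begin{lemma}\label{lem:improve}
For every prior $\alpha$, there is a prior $\alpha^*$ with the following property. For all $\beta\in\cG$ and $k\ge0$, if $\alpha$ covers $\beta$ at $(k,2^{-14})$, then $\KL(\beta\|\alpha^*)\le3(k+1)$.
\end{lemma}

\begin{proof}
Let $T\alpha$ be the law of
\begin{align*}
\theta=\tfrac12(\theta_1+\theta_2+\theta_3-\theta_4),
\end{align*}
where the $\theta_i$ are independent with law $\alpha$. The coefficients sum to $1$, and so do their squares. Thus $T$ commutes with affine maps and fixes every Gaussian. We set $\alpha^*=\sum_{m\ge0}2^{-m-1}T^m\alpha$.

Assume that $\alpha\ge e^{-k}\beta$ on a set $A$ with $\beta(A^c)\le\delta\le2^{-14}$. We may take $\beta=\cN(0,\Id)$. If the $\theta_i$ are now drawn from $\beta$, then
\begin{align*}
T\alpha(\mathrm d\theta)\ge e^{-4k}\,\mathbb P(\theta_1,\dots,\theta_4\in A\mid\theta)\,\beta(\mathrm d\theta).
\end{align*}
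The vectors $\theta_i$ and $\theta$ have correlation $\pm\frac12$. For this correlation, the hypercontractive inequality of \citet{nelson} reads $\|\E[F(\theta_i)\mid\theta]\|_5\le\|F(\theta_i)\|_2$. We apply it to the indicator of $A^c$. By Markov's inequality, the four probabilities $\mathbb P(\theta_i\notin A\mid\theta)$ are all at most $\frac18$, outside a set of measure
\begin{align*}
4\cdot8^5\,\delta^{5/2}\le\delta/16 .
\end{align*}
Therefore $T\alpha$ covers $\beta$ at $(4k+\ln2,\delta/16)$.

By induction, $T^m\alpha$ covers $\beta$ at $(4^m(k+1)-1,16^{-m}\delta)$. So $\beta\ll\alpha^*$, and $\ln\frac{\mathrm d\beta}{\mathrm d\alpha^*}\le2\cdot4^m(k+1)$ outside a set of $\beta$-measure at most $16^{-m}\delta$. Finally,
\begin{equation*}
\KL(\beta\|\alpha^*)\le2(k+1)\Big(1+\delta\sum_{m\ge1}4^m16^{1-m}\Big)\le3(k+1).\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
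For each integer $k\ge1$, we apply Lemma~\ref{lem:greedy} to $\cF_k=\{r\le k\}$ with $\delta=2^{-15}$.

Assume that (a) holds. Then at least $\delta M/2$ indices satisfy $\beta_i(D_i)>\delta/2$. Among them, we keep the $n=\lfloor\sqrt{\delta M/2}\rfloor$ indices with the smallest $\beta_0(D_i)$. The union of their sets has $\beta_0$-measure at most $1/n$. If $M$ exceeds a universal constant, Lemma~\ref{lem:overfit} applies with $p=\delta/4$. In all cases we obtain $\ln M\le C(k+\Omega(r)+1)$.

Hence (b) holds for some $M$ that satisfies such a bound, with a larger $C$. Let $\alpha_k$ be the corresponding density. For $\beta\in\cF_k$, the set $\{\beta>2M\alpha_k\}$ has $\beta$-measure at most $2\delta$. So $\alpha_k$ covers $\beta$ at $(\ln(2M),2^{-14})$, and Lemma~\ref{lem:improve} gives $\KL(\beta\|\alpha_k^*)\le C(k+\Omega(r)+1)$. We take $\alpha=\sum_k2^{-k}\alpha_k^*$ and use $k=\lfloor r(\beta)\rfloor+1$.
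\end{proof}

\subsection{From a Prior to a Weight Decay}

\begin{theorem}\label{thm:decay}
Let $\alpha$ be any prior on $\R^N$.
\begin{enumerate}[label=(\roman*)]
\item There is a probability measure $\nu$ on $\cG(\cK)$ such that, for all $\beta\in\cG(\cK)$,
\begin{align*}
-\ln\int e^{-\KL(\beta\|\gamma)}\,\nu(\mathrm d\gamma)\le C\,\KL(\beta\|\alpha).
\end{align*}
\item There is a learned weight decay $w$ such that, for all $\beta\in\cG(\cK)$,
\begin{align*}
w(\beta)\le C\big(\KL(\beta\|\alpha)+1\big).
\end{align*}
\end{enumerate}
\end{theorem}

The left-hand side of (i) equals $\min_q\{\KL(q\|\nu)+\E_{\gamma\sim q}\KL(\beta\|\gamma)\}$. This is the usual penalty of hierarchical VI, with a Gaussian prior $\gamma$, a hyperprior $\nu$ and a factorized posterior $\beta\otimes q$.

The main step is to show that a mixture of Gaussians can be split, at a small cost in information, into parts that are each covered by one Gaussian (Proposition~\ref{prop:rd}). A minimax argument then gives (i), and a rounding argument gives (ii).

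\paragraph{The effect of one observation.}
In the rest of this subsection, $U$ takes finitely many values.

\begin{lemma}\label{lem:transport}
Let $X$ have law $\cN(0,\Sigma_U)$ given $U$, with $\Sigma_u\succ0$. Then
\begin{align*}
\E\ln\det\E[\Sigma_U\mid X]\le\tfrac12\ln\det\E\Sigma_U+h(X)-h(Z).
\end{align*}
\end{lemma}

\begin{proof}
A linear change of coordinates adds the same amount to both sides, so we assume that $\E\Sigma_U=\Id$. Let $p$ be the density of $X$ and let $\phi$ be that of $Z$.

By the theorems of Brenier and McCann \citep[Theorems~2.12 and~4.8]{villani}, there is a convex function $V$ such that $\nabla V(X)\sim\cN(0,\Id)$ and $p=\phi(\nabla V)\det\nabla^2V$ almost everywhere. Here $\nabla^2V$ is the Alexandrov Hessian, and $V$ is finite on $\R^N$ because $p>0$. Taking logarithms, we get $\E\ln\det\nabla^2V(X)=h(Z)-h(X)$.

Let $\Gamma=\E[\Sigma_U\mid X]$. The matrix $\Gamma\nabla^2V(X)$ has positive eigenvalues and $\ln x\le x-1$, so
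\begin{align*}
\E\ln\det\Gamma+h(Z)-h(X)\le\E\tr\big(\Gamma\nabla^2V(X)\big)-N=\E\tr\big(\Sigma_U\nabla^2V(X)\big)-N .
\end{align*}
The distributional Hessian of a convex function dominates its Alexandrov Hessian. We integrate by parts against each density $\cN(0,\Sigma_u)$, with a cutoff that can be removed because $\nabla V(X)$ is square-integrable. This gives
\begin{equation*}
\E\tr\big(\Sigma_U\nabla^2V(X)\big)\le\E\langle X,\nabla V(X)\rangle\le\big(\E|X|^2\,\E|Z|^2\big)^{1/2}=N.\qedhere
\end{equation*}
\end{proof}

\paragraph{Signal plus noise.}
Let $A_u\succeq0$, and let $\xi$ have law $\cN(0,A_U)$ given $U$. An \emph{observation at level $s$} is a variable $X_s=\sqrt s\,\xi+Z$. Each observation uses its own copy of $(\xi,Z)$, so observations are independent given $U$. An observation can be simulated from one at a higher level, by rescaling it and adding noise.

For a finite collection $Y$ of other observations, we set
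\begin{align*}
i(s)&=I(\xi;X_s)=h(X_s)-h(Z),\\
i(s|Y)&=h(X_s|Y)-h(Z)=i(s)-I(X_s;Y).
\end{align*}
The function $i$ is continuous and nondecreasing, and $I(U;X_s)\le i(s)\le\frac s2\E|\xi|^2$. Averaging $m$ noisy copies of the same $\xi$ shows that $i(m)\le m\,i(1)$ for every integer $m\ge1$.

\begin{lemma}\label{lem:scales}
Let $t,Q>0$, and assume that $i(s)\le Q\sqrt{s/t}$ for all $s\le t$. There is a finite collection $Y$ of observations such that
\begin{align*}
I(U;Y)\le7Q,\qquad\tfrac12\E\ln\det\big(\Id+t\,\E[A_U\mid Y]\big)\le2Q .
\end{align*}
\end{lemma}

\begin{proof}
Let $\Lambda(s|Y)=\frac12\E\ln\det(\Id+s\,\E[A_U\mid Y])$. By concavity, $\Lambda(2s|Y)\le2\Lambda(s|Y)$. Lemma~\ref{lem:transport}, applied conditionally on $Y$ with $\Sigma_u=\Id+sA_u$, gives
\begin{align*}
\Lambda(s|Y,X_s)\le\tfrac12\Lambda(s|Y)+\tfrac12i(s|Y)\le\tfrac12\Lambda(s|Y)+\tfrac12Q\qquad(s\le t).
\end{align*}
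We choose $m$ so large that $\Lambda(2^{-m}t\,|\,\emptyset)\le2Q$. For $j=m-1,\dots,0$, we then add two observations at level $2^{-j}t$.

If $\Lambda\le2Q$ at one level, then $\Lambda\le4Q$ at the next. The two new observations bring this bound down to $Q+\frac34Q\le2Q$. By induction, $\Lambda(t|Y)\le2Q$. Moreover, $I(U;Y)\le2\sum_{j\ge0}2^{-j/2}Q\le7Q$.
\end{proof}

The hypothesis of Lemma~\ref{lem:scales} may require $Q$ to be much larger than $i(t)$, because the information can be spread over many scales. The next proposition removes this loss.

\begin{proposition}\label{prop:core}
Let $L(\rho)=\frac12\ln\det(\Id+\E_\rho A_U)$. For every law $\rho$ of $U$, we have $\widetilde L(\rho)\le C\,I(\xi;\xi+Z)$.
\end{proposition}

\begin{proof}
For $B\succeq\Id$ and $U\sim\rho$, let $i_{\rho,B}(s)=I(\xi;\sqrt s\,\xi+B^{1/2}Z)$. We define
\begin{align*}
\Phi(\rho,B)=\tfrac12\ln\det B+220\,\big[i_{\rho,B}(1)+i_{\rho,B}(144)\big]-\widetilde L(\rho).
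\end{align*}
It suffices to prove that $\Phi\ge0$, since $B=\Id$ then gives the result with $C=220\cdot145$.

The function $\Phi$ is continuous and tends to infinity with $B$. Let $(\rho,B)$ be a minimizer. If $A_U=0$ almost surely under $\rho$, then $\widetilde L(\rho)\le L(\rho)=0$ and we are done. Otherwise, we build the observations from $A'_u=B^{-1/2}A_uB^{-1/2}$, so that $i=i_{\rho,B}$. The ratio $i(s)/\sqrt s$ is positive and tends to $0$ as $s\to0$. We fix $s\in(0,1]$ that maximizes it, and we set $q=i(s)>0$.

\smallskip\noindent\emph{Case 1: $s>1/144$.}
Lemma~\ref{lem:scales} applies with $t=1$ and $Q=12q$. Since $B\succeq\Id$, we have $\E L(\rho_Y)\le\frac12\ln\det B+24q$. By~\eqref{eq:relax}, $\widetilde L(\rho)\le\frac12\ln\det B+108q$. As $q\le i(1)$, we get $\Phi(\rho,B)\ge0$.

\smallskip\noindent\emph{Case 2: $s\le1/144$.}
We show that this case contradicts minimality. Lemma~\ref{lem:scales} applies with $t=144s$ and $Q=12q$. It provides $Y$ such that
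\begin{align*}
I(U;Y)\le84q,\qquad\Lambda:=\tfrac12\E\ln\det(\Id+\Delta)\le24q,
\end{align*}
where $\Delta=144s\,\E[A'_U\mid Y]$. Let $Y'$ consist of $Y$ and one more observation at level $s$, so that $I(U;Y')\le85q$. Consider the random competitor
\begin{align*}
(\rho',B')=\big(\rho_{Y'},\,B^{1/2}(\Id+\Delta)B^{1/2}\big).
\end{align*}
On average, the first term of $\Phi$ increases by $\Lambda\le24q$. By~\eqref{eq:relax}, the term $-\widetilde L$ increases by at most $85q$. We claim that the bracket decreases by at least $q/2$. Then $\E\Phi(\rho',B')\le\Phi(\rho,B)-q$, which is the required contradiction.

We now prove the claim. At level $144$, the additional noise can only reduce the information, so
\begin{align}
\E\,i_{\rho',B'}(144)\le i(144|Y')=i(144)-I(X_{144};Y').\label{eq:high}
\end{align}
At level $1$, we remove the last observation from the conditioning, and we use $i(1|Y)\le i(1)$:
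\begin{align}
\E\,i_{\rho',B'}(1)&\le h(X_1+\Delta^{1/2}Z'\mid Y)-h(Z)-\Lambda\nonumber\\
&\le i(1)+I(Z';X_1+\Delta^{1/2}Z'\mid Y)-\Lambda .\label{eq:low}
\end{align}
Let $\eta=143/144$. We can realize $X_1$ as $P+\sqrt\eta\,X_s$, where $X_s$ is a new observation and $12P$ is a new observation at level $144(1-\eta s)$. Since $Z'$ is independent of $(Y,P)$,
\begin{align*}
I(Z';X_1+\Delta^{1/2}Z'\mid Y)&\le I\big(Z';X_s+(\Delta/\eta)^{1/2}Z'\mid Y,P\big)\\
&\le\tfrac12\E\ln\det\big(\Id+\tfrac1{144}\Delta+\tfrac1\eta\Delta\big)-i(s|Y,P)\\
&\le\big(1+\tfrac3{144}\big)\Lambda-q+I(X_s;Y,P).
\end{align*}
The second line uses~\eqref{eq:maxent} and $\Cov(X_s\mid Y)=\Id+\Delta/144$. The third line uses $\ln(1+ax)\le a\ln(1+x)$ for $a\ge1$.

Both $P$ and $X_s$ can be simulated from observations at level $144$. Hence
\begin{align*}
I(X_s;Y,P)&\le I(X_s;Y)+I(X_s;X_{144}\mid Y)\\
&\le I(X_{144};Y)+I(X_{144};X_s\mid Y)=I(X_{144};Y').
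\end{align*}
Since $3\Lambda/144\le q/2$, inequality~\eqref{eq:low} becomes
\begin{align*}
\E\,i_{\rho',B'}(1)\le i(1)-q/2+I(X_{144};Y').
\end{align*}
Adding~\eqref{eq:high} proves the claim.
\end{proof}

\paragraph{General mixtures.}
To reduce to centered Gaussians, we associate with $\beta=\cN(\mu,\Sigma)$ the law $\beta^\sharp$ of $(g\mu+\Sigma^{1/2}Z,\,g)\in\R^{N+1}$, where $g\sim\cN(0,1)$. It is the centered Gaussian with covariance
\begin{align*}
\Sigma^\sharp=\begin{pmatrix}\Sigma+\mu\mu^T&\mu\\\mu^T&1\end{pmatrix}.
\end{align*}
We have $\det\Sigma^\sharp=\det\Sigma$. Conditioning on $g$ and using~\eqref{eq:kl}, we also have $\KL(\beta^\sharp\|\gamma^\sharp)=\KL(\beta\|\gamma)$.

\begin{proposition}\label{prop:rd}
Let $X$ have law $\beta_U=\cN(\mu_U,\Sigma_U)\in\cG(\cK)$ given $U$. There is a random $\gamma\in\cG(\cK)$, jointly distributed with $U$, such that
\begin{align*}
I(U;\gamma)+\E\,\KL(\beta_U\|\gamma)\le C\,I(U;X).
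\end{align*}
\end{proposition}

\begin{proof}
Let $\pi$ be the law of $U$ and let $k=I(U;X)$. We define
\begin{align*}
G(\rho)=\min_{\gamma\in\cG}\E_\rho\KL(\beta_U\|\gamma)=\tfrac12\ln\det\Cov_\rho(X)-\tfrac12\E_\rho\ln\det\Sigma_U .
\end{align*}
Steps 1 to 3 show that $\widetilde G(\pi)\le Ck$. We denote the Bhattacharyya distance by $b(\beta,\beta')=-\ln\int\sqrt{\beta\beta'}$.

\smallskip\noindent\emph{Step 1: centered Gaussians, with a reference.}
Assume that all $\mu_u=0$, and let $\beta'\in\cG$ be centered. We claim that, for every $\rho$,
\begin{align}
\widetilde G(\rho)\le CJ,\qquad\text{where }J=I_\rho(U;X)+2\,\E_\rho b(\beta_U,\beta').\label{eq:ref}
\end{align}
We may assume that $\beta'=\cN(0,\Id)$. Then $b(\beta_u,\beta')=\frac14\sum_\lambda\ln\frac{(1+\lambda)^2}{4\lambda}$, where $\lambda$ runs over the eigenvalues of $\Sigma_u$.

Let $A_u=(\Sigma_u-4\Id)_+$ and $S_u=\Sigma_u-A_u$, so that $0\prec S_u\preceq4\Id$. We write $X=\xi+\zeta$, where $\xi$ and $\zeta$ are independent centered Gaussians given $U$, with covariances $A_U$ and $S_U$. Then
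\begin{align*}
I(\xi;X)\le I(U,\xi;X)=I_\rho(U;X)+\tfrac12\E\sum_{\lambda>4}\ln(\lambda/4)\le J .
\end{align*}

Let $\xi'$ be drawn from the law of $\xi$ given $X$, independently of $(U,\xi)$ given $X$. Let $\zeta'=X-\xi'$ and $v=\E|\xi-\xi'|^2$. Since $\xi-\xi'=\zeta'-\zeta$, exchangeability gives $v=2\E\langle\xi'-\xi,\zeta\rangle$. Moreover,
\begin{align*}
I(\zeta;\xi'\mid U,\xi)\le I(X,U,\xi;\xi')=I(X;\xi')\le J .
\end{align*}
We apply~\eqref{eq:dv} to the law of $\zeta$ given $(U,\xi,\xi')$, with $Q=\cN(0,S_U)$ and $F=\frac18\langle\xi'-\xi,\zeta\rangle$. This gives $v/16\le J+v/32$. Thus $\E|\xi-\E[\xi\mid X]|^2=v/2\le16J$, and by~\eqref{eq:maxent},
\begin{align*}
I(\xi;\xi+Z)\le I(\xi;X)+I(\xi;\xi+Z\mid X)\le9J .
\end{align*}
Proposition~\ref{prop:core} now yields $\widetilde L(\rho)\le CJ$.

It remains to compare $G$ with $L$. For any $\rho'$, let $\Gamma=\Id+\E_{\rho'}A_U$. Using $\cN(0,\Gamma)$ in the definition of $G$, we get
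\begin{align*}
2G(\rho')\le\E_{\rho'}\big[\tr(\Gamma^{-1}(S_U-\Id))-\ln\det\Sigma_U\big]+\ln\det\Gamma .
\end{align*}
Since $\Id-\Gamma^{-1}\succeq0$ and $S_U\succ0$,
\begin{align*}
\tr(\Gamma^{-1}(S_U-\Id))\le\tr(S_U-\Id)+\tr(\Id-\Gamma^{-1})\le\tr(S_U-\Id)+\ln\det\Gamma .
\end{align*}
Also, $\min(\lambda,4)-1-\ln\lambda\le C\ln\frac{(1+\lambda)^2}{4\lambda}$ for all $\lambda>0$, because the ratio of the two functions has finite limits at $0$, $1$ and $\infty$. Hence
\begin{align*}
G(\rho')\le2L(\rho')+C\,\E_{\rho'}b(\beta_U,\beta').
\end{align*}
The last term is linear in $\rho'$. So $\widetilde G(\rho)\le2\widetilde L(\rho)+CJ$, which proves~\eqref{eq:ref}.

\smallskip\noindent\emph{Step 2: choice of the reference.}
Let $U\sim\pi$, and let $U'$ be a conditionally independent copy of $U$ given $X$. Then $I(U;U')\le k$, and $I(X;U'\mid U)=I(X;U\mid U')\le k$.

By Jensen's inequality, $2b(\beta,\beta')\le\KL(P\|\beta)+\KL(P\|\beta')$ for every distribution $P$. Taking for $P$ the law of $X$ given $(U,U')$, we obtain $\E\,b(\beta_U,\beta_{U'})\le k$. We apply~\eqref{eq:ref} with $\rho=\pi_{U'}$ and $\beta'=\beta_{U'}$. By~\eqref{eq:relax} and the concavity of $\rho\mapsto I_\rho(U;X)$, we get $\widetilde G(\pi)\le Ck$ in the centered case.

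\smallskip\noindent\emph{Step 3: arbitrary means.}
The families $(\beta_u)$ and $(\beta_u^\sharp)$ have the same function $G$, because $\det\E_\rho\Sigma_U^\sharp=\det\Cov_\rho(X)$.

Given $g\in\R$, let $m=\max(2,\lceil g^2\rceil)$. There is a unit vector $a\in\R^m$ with $\sum_ja_j=g$. If $X_1,\dots,X_m$ are independent with law $\beta_U$ given $U$, then $\sum_ja_jX_j$ has law $\cN(g\mu_U,\Sigma_U)$. So a sample from $\beta_U^\sharp$ carries information at most $k\,\E m\le3k$ about $U$. By Step 2, $\widetilde G(\pi)\le Ck$.

\smallskip\noindent\emph{Step 4: covariance in $\cK$.}
Let $W$ attain $\widetilde G(\pi)$. Let $\Gamma=\E[\Sigma_U\mid W]$, which belongs to $\cK$, and let $M=\Cov(\Gamma^{-1/2}\mu_U\mid W)$. Then $G(\pi_W)=G_1+G_2$, where
\begin{align*}
G_1=\tfrac12\ln\det\Gamma-\tfrac12\E[\ln\det\Sigma_U\mid W]\ge0,\qquad G_2=\tfrac12\ln\det(\Id+M).
\end{align*}
Let $Y=\Gamma^{-1/2}\mu_U+Z$ and $\gamma=\cN(\E[\mu_U\mid W,Y],\Gamma)$. By~\eqref{eq:maxent}, $I(U;Y\mid W)\le\E G_2$.

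Given $W$, the best affine estimator of $\Gamma^{-1/2}\mu_U$ from $Y$ has mean squared error $\tr(M(\Id+M)^{-1})\le2G_2$. The conditional mean does at least as well. By~\eqref{eq:kl}, $\E\,\KL(\beta_U\|\gamma)\le\E[G_1+G_2]$. Therefore $I(U;\gamma)+\E\,\KL(\beta_U\|\gamma)\le2\widetilde G(\pi)\le Ck$.
\end{proof}

\paragraph{From a hyperprior to a list.}
A union bound over a net would introduce a dependence on $N$. We avoid it by writing the divergence as a scalar product of bounded vectors.

\begin{lemma}\label{lem:round}
Let $\nu$ be a probability measure on $\cG(\cK)$, $D\ge1$ and $\cF\subset\cG$. Assume that, for all $\beta\in\cF$, the set $E_\beta=\{\gamma:\KL(\beta\|\gamma)\le D\}$ satisfies $\nu(E_\beta)\ge e^{-D}$. Then there is a list of at most $e^{CD}$ elements $\gamma_j\in\cG(\cK)$ such that $\min_j\KL(\beta\|\gamma_j)\le D+1$ for all $\beta\in\cF$.
\end{lemma}

\begin{proof}
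Through $\beta\mapsto\Sigma^\sharp$, we identify Gaussians with positive definite matrices. Let $x$ be the vector of the logarithms of the eigenvalues of $\Gamma^{-1}\Sigma$. Then $\KL(\Sigma\|\Gamma)=\frac12\sum_i(e^{x_i}-1-x_i)$. Moreover, $d(\Sigma,\Gamma)=|x|$ is a distance that is invariant under congruence \citep[Chapter~6]{bhatia}.

Since $e^t-1-t\ge c\min(t^2,|t|)$, the set $E_\beta$ lies within distance $C_1D$ of $\beta$, for a universal $C_1$. Points of $\cF$ that are more than $2C_1D$ apart thus have disjoint sets $E_\beta$. So $\cF$ is covered by at most $e^D$ balls of radius $2C_1D$ centered in $\cF$.

It suffices to treat the part $\cF'$ of $\cF$ in one such ball, which we may center at $\Id$. Let $O$ be the ball of radius $3C_1D$ around $\Id$. It contains $E_\beta$ for all $\beta\in\cF'$. We have the identity
\begin{align*}
\KL(\Sigma\|\Gamma)=\tfrac12\tr\big((\Sigma-\Id)(\Gamma^{-1}-\Id)\big)+\KL(\Sigma\|\Id)+\KL(\Id\|\Gamma).
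\end{align*}
On $O$, the Frobenius norms of $\Sigma-\Id$ and $\Gamma^{-1}-\Id$ are at most $e^{CD}$, and so are the last two terms. Hence $\KL(\Sigma\|\Gamma)=\langle a(\Sigma),a'(\Gamma)\rangle$, with Euclidean vectors of norm at most $e^{CD}$.

Let $\psi(t)=\min(1,(D+1-t)_+)$, and draw $\gamma_1,\dots,\gamma_M$ independently from $\nu(\cdot\mid O)$. We use symmetrization, the contraction inequality for the $1$-Lipschitz function $\psi$, and the Rademacher bound for linear classes \citep[Lemmas~26.2, 26.9 and~26.10]{ssbd}. They give
\begin{align*}
\E\sup_{\beta\in\cF'}\Big[\E\,\psi(\KL(\beta\|\gamma_1))-\frac1M\sum_{j}\psi(\KL(\beta\|\gamma_j))\Big]\le\frac{e^{CD}}{\sqrt M}.
\end{align*}
The first term in the bracket is at least $e^{-D}$. For some $M\le e^{C'D}$, the right-hand side is less than $e^{-D}$. So, for some draw, the empirical average is positive for all $\beta\in\cF'$.
\end{proof}

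\begin{proof}[Proof of Theorem~\ref{thm:decay}]
(i) Let $C_0$ be the constant of Proposition~\ref{prop:rd}. Only the $\beta$ with $\KL(\beta\|\alpha)<\infty$ matter. For those, we set
\begin{align*}
v_\beta(\nu)=\int\exp\big(C_0\KL(\beta\|\alpha)-\KL(\beta\|\gamma)\big)\,\nu(\mathrm d\gamma).
\end{align*}
By~\eqref{eq:kl}, the integrand is continuous and vanishes at infinity on the locally compact space $\cG(\cK)$. So $v_\beta$ is linear and continuous on the vaguely compact convex set of sub-probability measures.

Consider finitely many $\beta_u$, and any law $\pi$ of $U$. Let $\nu$ be the law of the random Gaussian of Proposition~\ref{prop:rd}. We apply~\eqref{eq:dv} to the joint law of $(U,\gamma)$, with $Q=\pi\otimes\nu$:
\begin{align*}
\ln\sum_u\pi_uv_{\beta_u}(\nu)\ge C_0\,\E\,\KL(\beta_U\|\alpha)-\E\,\KL(\beta_U\|\gamma)-I(U;\gamma)\ge0 .
\end{align*}
The last inequality holds because $\E\,\KL(\beta_U\|\alpha)\ge I(U;X)$. By the minimax theorem, a single $\nu$ satisfies $v_{\beta_u}(\nu)\ge1$ for all $u$. By compactness, a single $\nu$ satisfies $v_\beta(\nu)\ge1$ for all $\beta$. We add mass to $\nu$ if needed to obtain a probability measure.

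(ii) For each integer $k\ge1$, let $\cF_k=\{\beta\in\cG(\cK):C_0\KL(\beta\|\alpha)\le k\}$. For $\beta\in\cF_k$, part (i) gives
\begin{align*}
\nu\{\gamma:\KL(\beta\|\gamma)\le k+1\}\ge e^{-k}-e^{-k-1}\ge e^{-k-1}.
\end{align*}
Lemma~\ref{lem:round} provides a list of size $M_k\le e^{Ck}$ that covers $\cF_k$ within divergence $k+2$. We give its elements the code length $\ln M_k+k\ln2$, and we merge all the lists. The resulting $w$ is at most $Ck$ on $\cF_k$.
\end{proof}

\subsection{Consequences for the Penalty}

\begin{corollary}\label{cor:main}
Let $r$ be a safe penalty on $\cB\subset\cG(\cK)$. There is a learned weight decay $w$ such that, for all $\beta\in\cB$,
\begin{align*}
\KL(\beta\|\alpha_w)\le w(\beta)\le C\big(r(\beta)+\Omega(r)+1\big).
\end{align*}
In every model and for every $f^*$, any estimator trained with the penalty $2w$ satisfies
\begin{align*}
\E R(\hat\beta)\le\inf_{\beta\in\cB}\big\{2R(\beta)+C(r(\beta)+\Omega(r)+1)\big\}.
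\end{align*}
Conversely, any penalty with $r+K\ge2w$ for a learned weight decay $w$ is safe, and $\Omega(r)\le4r(\beta_0)+4K+6$.
\end{corollary}

\begin{proof}
The first statement combines Theorems~\ref{thm:prior} and~\ref{thm:decay} with~\eqref{eq:mix}. The other two follow from~\eqref{eq:mix} and Proposition~\ref{prop:oracle} with $\tau=2$.
\end{proof}

This gives a criterion that involves neither models nor priors. For a nonempty $\cF\subset\cG$, let $\mathrm N(\cF,\epsilon)$ be the smallest number of Gaussians $\gamma_j$ such that $\min_j\KL(\beta\|\gamma_j)\le\epsilon$ on $\cF$. We set $\mathrm{Comp}(\emptyset)=0$ and
\begin{align*}
\mathrm{Comp}(\cF)=\inf_{\epsilon>0}\big\{\epsilon+\ln\mathrm N(\cF,\epsilon)\big\}.
\end{align*}

\begin{corollary}\label{cor:cover}
Let $r$ be a penalty on $\cB\subset\cG$.
\begin{enumerate}[label=(\roman*)]
\item For all $k\ge0$, $\mathrm{Comp}(\{r\le k\})\le C(k+\Omega(r)+1)$.
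\item If $K\ge0$ and $\mathrm{Comp}(\{r\le k\})\le k/4+K$ for all integers $k\ge1$, then $\Omega(r)\le C(r(\beta_0)+K+1)$.
\end{enumerate}
Moreover, the minimax redundancy $\mathrm{Red}(\cF)=\inf_\alpha\sup_{\beta\in\cF}\KL(\beta\|\alpha)$ of any nonempty $\cF\subset\cG$ satisfies
\begin{align*}
\mathrm{Red}(\cF)\le\mathrm{Comp}(\cF)\le C\,(\mathrm{Red}(\cF)+1).
\end{align*}
\end{corollary}

\begin{proof}
If a learned weight decay is less than $t$ on $\cF$, then $\mathrm{Comp}(\cF)\le2t$, because at most $e^t$ indices satisfy $\ell_j<t$. Together with Corollary~\ref{cor:main} and Theorem~\ref{thm:decay}, this gives (i) and the upper bound on $\mathrm{Comp}(\cF)$. The lower bound is obtained by taking for $\alpha$ the uniform mixture over a cover.

For (ii), we take a nearly optimal cover of each set $\{r\le k\}$. If it has $M_k$ elements, we give them the code length $\ln M_k+2\ln(k+1)$. The resulting $w$ is at most $r/2+K+C$, and Corollary~\ref{cor:main} applies.
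\end{proof}

\subsection{Sum of Penalties}

In practice, the same penalty is often applied to every weight. Let $\cB_1$ be a family of univariate Gaussians, and let $r_1$ be a penalty on $\cB_1$ that vanishes at some $\gamma_0$. On the products of $N$ elements of $\cB_1$, we consider
\begin{align*}
r_N(\beta^{(1)}\otimes\dots\otimes\beta^{(N)})=\sum_{j=1}^Nr_1(\beta^{(j)}),\qquad\beta_0=\gamma_0^{\otimes N}.
\end{align*}
To be safe uniformly in $N$, such a penalty must dominate ordinary weight decay, with constant exactly $1$.

\begin{proposition}\label{prop:sum}
Let $\lambda_1=\inf\{\lambda>0:\lambda r_1\ge\KL(\cdot\|\gamma_0)\text{ on }\cB_1\}$. Then $\sup_N\Omega(\lambda r_N)$ is finite if $\lambda>\lambda_1$, and infinite if $0<\lambda<\lambda_1$.
\end{proposition}

\begin{proof}
If $\lambda>\lambda_1$, we apply Proposition~\ref{prop:oracle} with $\alpha=\beta_0$ and $K=0$.

If $\lambda<\lambda_1$, we use the pulse position code of \citet{verdu}. We choose $\beta\in\cB_1$ with $D=\KL(\beta\|\gamma_0)>\lambda r_1(\beta)$. We then choose $\epsilon\in(0,\frac13)$ such that $(1-3\epsilon)^2(D-2\epsilon)>\lambda r_1(\beta)$. Let
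\begin{align*}
A=\Big\{x\in\R^m:\sum_{j=1}^m\ln\frac{\beta(x_j)}{\gamma_0(x_j)}>m(D-\epsilon)\Big\}.
\end{align*}
Then $\gamma_0^{\otimes m}(A)\le e^{-m(D-\epsilon)}$, and $\beta^{\otimes m}(A)\to1$ as $m\to\infty$.

We take $n=\lfloor e^{m(D-2\epsilon)}\rfloor$ blocks of $m$ coordinates, so that $N=nm$. Let $\beta_i$ be equal to $\beta^{\otimes m}$ on block $i$ and to $\gamma_0^{\otimes m}$ on the other blocks. Let $D_i$ be the event that block $i$ is the only one in $A$. For large $m$, we have $\beta_i(D_i)>1-2\epsilon$ and $\beta_0(\bigcup_iD_i)\le e^{-m\epsilon}$. Lemma~\ref{lem:overfit}, with $p=1-3\epsilon$ and $k=m\lambda r_1(\beta)$, shows that $\Omega(\lambda r_N)$ grows at least linearly in $m$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Gaussian Family with $\cL^1$ Penalty}

Let $\cB=\{\cN(\mu,\sigma^2\Id):\mu\in\R^N\}$ with $\sigma$ fixed, $\beta_0=\cN(0,\sigma^2\Id)$ and $r=\lambda\|\mu\|_1$. This penalty corresponds to no prior in the sense of \citet{wco}. For large $\lambda$, it dominates one.

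We use the lattice code described by \citet{chatterjee}. Let $t=\sigma\sqrt{2\ln(4N)}$. For $z\in\mathbb Z^N$, let $\gamma_z=\cN(tz,\sigma^2\Id)$ and $\ell_z=\|z\|_1\ln(4N)+\ln2$. Then $\sum_ze^{-\ell_z}=\frac12(1+\frac2{4N-1})^N\le1$. Rounding $\mu/t$ towards $0$ gives
\begin{align*}
w\le\|\mu\|_1\sqrt{2\ln(4N)}/\sigma+\ln2 .
\end{align*}
By Corollary~\ref{cor:main}, $\Omega(r)\le12$ as soon as $\lambda\ge2\sqrt{2\ln(4N)}/\sigma$.

For the converse, let $t=4\sigma\sqrt{\ln N}$ and $\beta_i=\cN(te_i,\sigma^2\Id)$, where $(e_i)$ is the canonical basis. Let $D_i$ be the event that $\theta_i$ is the only coordinate above $t/2$. Then $\beta_i(D_i)\ge1-1/N$ and $\beta_0(\bigcup_iD_i)\le1/N$. If $\lambda\le\sqrt{\ln N}/(32\sigma)$ and $N$ is large, Lemma~\ref{lem:overfit} with $p=\frac12$ gives $\Omega(r)\ge c\ln N$.

So the familiar $\sqrt{\ln N}$ scaling of the Lasso is both necessary and sufficient for overfitting to stay bounded in $N$ over all models.

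\subsection{Uniform Family}

Theorem~\ref{thm:decay} is specific to Gaussians. Its analogue fails for uniform distributions on axis-parallel boxes, although this family is mean-field and log-concave.

Let $\epsilon=1/\ln N$. Let $\beta_i$ be uniform on the box obtained from $[0,1]^N$ by extending the $i$-th side to $[0,1+\epsilon]$. The average $\alpha$ of the $\beta_i$ satisfies $\KL(\beta_i\|\alpha)=\frac{\epsilon}{1+\epsilon}\ln N\le1$.

Now let the $\gamma_j$ be uniform on axis-parallel boxes, and assume that $\inf_j\{\ell_j+\KL(\beta_i\|\gamma_j)\}<t$ for all $i$. A box that contains $m$ of the supports has volume at least $(1+\epsilon)^m$. So each $\gamma_j$ serves at most $1+t/\ln(1+\epsilon)$ indices $i$. At most $e^t$ of the $\gamma_j$ can be used, so $t\ge(1-o(1))\ln N$.

\section{The Exact Penalty Factor}\label{sec:factor}

We now fix $N$ and a penalty $r$, and we tune the factor $\lambda$ in front of it. We define the \emph{Bayesian factor} of $r$ by
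\begin{align*}
\lambda_{\mathrm B}(r)=\inf\big\{\lambda>0:\ \lambda r+K\ge\KL(\cdot\|\alpha)\text{ on }\cB\text{ for some prior }\alpha\text{ and some }K\in\R\big\}.
\end{align*}
By Theorem~\ref{thm:prior} and Proposition~\ref{prop:oracle}, the infimum of the safe factors lies between $\lambda_{\mathrm B}(r)/C$ and $\lambda_{\mathrm B}(r)$. For mean-field families, there is no gap.

\begin{theorem}\label{thm:factor}
Assume that all elements of $\cB$ have diagonal covariance. Then $\lambda r$ is safe if $\lambda>\lambda_{\mathrm B}(r)$, and it is not safe if $0<\lambda<\lambda_{\mathrm B}(r)$.
\end{theorem}

\begin{proof}
The first statement is Proposition~\ref{prop:oracle}. For the second, it suffices to show that a safe penalty $r$ satisfies $\lambda_{\mathrm B}(r)\le1$. We fix $\epsilon\in(0,\frac14)$ and apply Lemma~\ref{lem:greedy} to $\cF_k=\{r\le k\}$ with $\delta=1-\epsilon$.

In case (a), at least $M/2$ indices satisfy $\beta_i(D_i)>1-2\epsilon$. Among them, we keep the $n=\lfloor M/(5\ln M)\rfloor$ indices with the smallest $\beta_0(D_i)$. For large $M$, Lemma~\ref{lem:overfit} applies with $p=1-3\epsilon$. Since $z_n^2\sim2\ln M$, we get
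\begin{align*}
\ln M\le(1-4\epsilon)^{-2}k+K,
\end{align*}
where $K$ does not depend on $k$. After increasing $K$, case (b) therefore holds for some $M$ that satisfies this bound. The corresponding density $\alpha_k$ satisfies
\begin{align*}
\int\sqrt{\beta\alpha_k}\ge M^{-1/2}\int\min(\beta,M\alpha_k)\ge\epsilon M^{-1/2}\qquad(\beta\in\cF_k).
\end{align*}

Let $\phi_\Sigma$ be the density of $\cN(0,\Sigma)$, and let $g_k=\sup_\Sigma(\phi_\Sigma*\sqrt{\alpha_k})$, where $\Sigma$ ranges over diagonal covariances. As in \citet{jmz}, $g_k$ is bounded by the composition of the $N$ coordinatewise Hardy--Littlewood maximal operators, applied to $\sqrt{\alpha_k}$. Each of them is bounded on $L^2$, so $\int g_k^2\le C^N$.

For $\beta=\cN(\mu,\Sigma)$, the inequality $|a-a'|^2\le2|a|^2+2|a'|^2$ gives
\begin{align*}
\phi_{4\Sigma}(x-y)\ge2^{-N}\sqrt{\beta(x)\beta(y)} .
\end{align*}
Hence $g_k^2\ge4^{-N}\epsilon^2M^{-1}\beta$ everywhere, for all $\beta\in\cF_k$. We take
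\begin{align*}
\alpha=\sum_{k\ge1}\frac1{k(k+1)}\,\frac{g_k^2}{\int g_k^2}.
\end{align*}
With $k=\lfloor r(\beta)\rfloor+1$, we obtain $\KL(\beta\|\alpha)\le(1-4\epsilon)^{-2}k+2\ln(k+1)+K'$, where $K'$ does not depend on $\beta$. So $\lambda_{\mathrm B}(r)\le(1-4\epsilon)^{-2}$, and we let $\epsilon\to0$.
\end{proof}

\paragraph{Link with cold posteriors.}
Let $\cB$ be the full mean-field family, and let $r=\KL(\cdot\|\gamma)$ with $\gamma$ Gaussian. For $\mu\in[0,1]^N$, we have $r(\cN(\mu,\sigma^2\Id))=N\ln(1/\sigma)+O(1)$ as $\sigma\to0$. If $\mu$ is uniform on the cube, every prior $\alpha$ satisfies
\begin{align*}
\E\,\KL(\cN(\mu,\sigma^2\Id)\|\alpha)\ge h(\mu+\sigma Z)-h(\sigma Z)\ge N\ln(1/\sigma)-O(1).
\end{align*}
So $\lambda_{\mathrm B}(r)=1$, and every cold factor $\lambda<1$ is unsafe. \citet[Section~6]{wco} absorb the factor $\lambda$ into the variance of the prior. This is possible when the posterior variances are held fixed. Once they are learned, no prior can absorb a factor $\lambda<1$.

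\section{Discussion}\label{sec:discussion}

\paragraph{Domination and equality.}
Our conclusions are one-sided, and they have to be. By Proposition~\ref{prop:oracle}, adding any nonnegative function to $2\KL(\cdot\|\alpha)$ gives a safe penalty. Such an addition only weakens the oracle bound, which is why we study the smallest safe penalties.

\paragraph{The class of models.}
Safety is required for all models. The lower bounds use only smooth compactly supported models with $f^*=0$, and they hold for every estimator. A penalty designed for one architecture may be much smaller. In particular, our results do not contradict the good performance of cold posteriors on specific networks.

\paragraph{Pairwise distances are not sufficient.}
Consider the mean-field Gaussians $\cN(0,\Id+(\ln N)e_ie_i^T)$, for $1\le i\le N$. Their pairwise Bhattacharyya distances are $O(\ln\ln N)$. Yet the coordinate of a sample with the largest absolute value identifies $i$ with probability bounded away from $0$. By Fano's inequality, the redundancy is of order $\ln N$. So Bhattacharyya covering numbers cannot replace $\mathrm N(\cF,\epsilon)$ in Corollary~\ref{cor:cover}.

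\paragraph{What remains open.}
The universal constants of Theorems~\ref{thm:prior} and~\ref{thm:decay} are large, and we have not optimized them. The lists in Theorem~\ref{thm:decay} can be exponentially long, and we give no efficient way to compute or search them. We also do not know whether Theorem~\ref{thm:factor} holds for full covariances. Our proof does not extend, because the maximal operator over ellipsoids of arbitrary orientation is unbounded on $L^2$ when $N\ge2$.

\section{Conclusion}

In Gaussian variational inference, the correspondence between penalties and priors is forced by a statistical requirement. A penalty that avoids overfitting in all regression models dominates a Bayesian penalty, and every Bayesian penalty dominates a learned weight decay. Both steps lose only universal constants. Up to these constants, designing a general-purpose penalty therefore amounts to choosing a list of centers and covariances, together with a code for that list.

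\begin{thebibliography}{99}
\bibitem[Alquier and Ridgway(2020)]{alquier} P.~Alquier and J.~Ridgway. Concentration of tempered posteriors and of their variational approximations. \emph{Ann. Statist.}, 48, 2020.
\bibitem[Barron and Cover(1991)]{barroncover} A.~Barron and T.~Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory}, 37, 1991.
\bibitem[Bhatia(2007)]{bhatia} R.~Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.
\bibitem[Birg\'e and Massart(2007)]{birge} L.~Birg\'e and P.~Massart. Minimal penalties for Gaussian model selection. \emph{Probab. Theory Related Fields}, 138, 2007.
\bibitem[Catoni(2007)]{catoni} O.~Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS, 2007.
\bibitem[Chatterjee and Barron(2014)]{chatterjee} S.~Chatterjee and A.~Barron. Information theory of penalized likelihoods and its statistical implications. arXiv:1401.6714, 2014.
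\bibitem[Feinstein(1954)]{feinstein} A.~Feinstein. A new basic theorem of information theory. \emph{IRE Trans. Inform. Theory}, 4, 1954.
\bibitem[Gowers et~al.(2025)]{ggmt} W.~T. Gowers, B.~Green, F.~Manners and T.~Tao. On a conjecture of Marton. \emph{Ann. of Math.}, 201, 2025.
\bibitem[Haussler and Opper(1997)]{haussler} D.~Haussler and M.~Opper. Mutual information, metric entropy and cumulative relative entropy risk. \emph{Ann. Statist.}, 25, 1997.
\bibitem[Hinton and van Camp(1993)]{hinton} G.~Hinton and D.~van Camp. Keeping the neural networks simple by minimizing the description length of the weights. In \emph{COLT}, 1993.
\bibitem[Jessen et~al.(1935)]{jmz} B.~Jessen, J.~Marcinkiewicz and A.~Zygmund. Note on the differentiability of multiple integrals. \emph{Fund. Math.}, 25, 1935.
\bibitem[Knoblauch et~al.(2022)]{knoblauch} J.~Knoblauch, J.~Jewson and T.~Damoulas. An optimization-centric view on Bayes' rule: reviewing and generalizing variational inference. \emph{J. Mach. Learn. Res.}, 23, 2022.
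\bibitem[Kuzborskij et~al.(2024)]{kuzborskij} I.~Kuzborskij, K.-S. Jun, Y.~Wu, K.~Jang and F.~Orabona. Better-than-KL PAC-Bayes bounds. In \emph{COLT}, 2024.
\bibitem[Liu et~al.(2018)]{liu} J.~Liu, R.~van Handel and S.~Verd\'u. Second-order converses via reverse hypercontractivity. arXiv:1812.10129, 2018.
\bibitem[MacKay(1992)]{mackay} D.~MacKay. A practical Bayesian framework for backpropagation networks. \emph{Neural Computation}, 4, 1992.
\bibitem[Mourtada(2023)]{mourtada} J.~Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.
\bibitem[Nelson(1973)]{nelson} E.~Nelson. The free Markoff field. \emph{J. Funct. Anal.}, 12, 1973.
\bibitem[Palmer et~al.(2005)]{palmer} J.~Palmer, D.~Wipf, K.~Kreutz-Delgado and B.~Rao. Variational EM algorithms for non-Gaussian latent variable models. In \emph{NIPS}, 2005.
\bibitem[Rockafellar(1970)]{rockafellar} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
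\bibitem[Serre(2018)]{serre} D.~Serre. Divergence-free positive symmetric tensors and fluid dynamics. \emph{Ann. Inst. H. Poincar\'e C}, 35, 2018.
\bibitem[Shalev-Shwartz and Ben-David(2014)]{ssbd} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem[Verd\'u(1990)]{verdu} S.~Verd\'u. On channel capacity per unit cost. \emph{IEEE Trans. Inform. Theory}, 36, 1990.
\bibitem[Villani(2003)]{villani} C.~Villani. \emph{Topics in Optimal Transportation}. AMS, 2003.
\bibitem[Wolinski et~al.(2020)]{wco} P.~Wolinski, G.~Charpiat and Y.~Ollivier. An equivalence between Bayesian priors and penalties in variational inference. arXiv:2002.00178, 2020.
\bibitem[Yang and Barron(1999)]{yangbarron} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27, 1999.
\bibitem[Zhang(2006)]{zhang} T.~Zhang. From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.}, 34, 2006.
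\bibitem[Zhu and Srebro(2025)]{zhusrebro} X.~Zhu and N.~Srebro. Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. arXiv:2503.02110, 2025.
\bibitem[Zhu et~al.(2026)]{zhu26} X.~Zhu, M.~I. Ohannessian and N.~Srebro. Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification. arXiv:2603.22644, 2026.
\end{thebibliography}

\end{document}
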